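\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\disc}{\mathbb{D}}
\newcommand{\hull}{\mathcal{H}}
\newcommand{\cone}{\mathcal{K}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}

\title{Beyond Related Subpopulations: Contrastive Representations Linearize Dependent Attributes and Transfer to All of Their Combinations}
\author{Claude}
\date{Autonomous unpublished manuscript}

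\begin{document}
\maketitle

\begin{abstract}
A linear head trained on contrastive representations of one domain often works on another. The usual explanation is that class and domain move the representation along separate directions, so that subpopulations sit at the corners of a parallelogram. Existing derivations of this picture for spectral methods use independence or symmetry to compute eigenvectors in closed form. We prove it for dependent attributes. Suppose the data have $d$ discrete attributes whose joint law has a well-conditioned covariance and no phase transition, in the sense that its partition function has a zero-free region. Suppose augmentation retains a small constant fraction $s$ of the information about each attribute. Then the whitened, augmentation-averaged minimizer of the spectral contrastive loss equals the attribute vector up to a rigid motion, a scaling of each attribute, and an error with Lipschitz constant $O(s)$. The bound does not depend on $d$, and it holds at every one of the exponentially many attribute combinations, however rare. If the covariance is also well conditioned in $\ell_1$, then $O(d)$ features and labels from a single domain give a linear head with zero error on every combination. The rate in $s$ is optimal, and the conclusion can fail under weak augmentation or coexisting phases. For the Curie--Weiss model, the geometric guarantee breaks down exactly at the critical temperature.
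\end{abstract}

\section{Introduction}

Contrastive learning fits an encoder to unlabeled data by pulling together two augmented views of the same input \citep{chen2020}. The first theories of the method explain why classes become linearly separable: the loss embeds a graph of positive pairs, and the classes are clusters of that graph \citep{haochen2021}.

The representations also support a stronger kind of generalization. A linear head that separates photos of dogs from photos of cats often separates sketches of dogs from sketches of cats \citep{shen2022}. \citet{haochen2022} named this property \emph{linear transferability} and illustrated it by four clusters in an aligned position, with one direction for the class and another for the domain. With many attributes, the picture becomes a form of the linear representation hypothesis \citep{park2024}: the representation is a sum of one vector per attribute, and different attributes use orthogonal directions. \citet{uselis2026} observe this structure approximately in pretrained vision models. They also prove that stable transfer to all combinations of binary attributes requires it.

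Why should a contrastive loss produce this geometry? \citet{shen2022} derive it for a symmetric stochastic block model. \citet{haochen2022} remove the symmetry and prove transfer between related clusters, but their mechanism is different from the picture. For $m$ clusters they take $k\ge2m$ features, and they show that every cluster indicator is then nearly a linear function of the features. This is impossible for four clusters at the corners of a parallelogram. Moreover, $d$ binary attributes define $m=2^d$ subpopulations, far more than the dimension of any encoder.

This paper proves that the additive and orthogonal geometry arises without independence or symmetry. The attributes may be strongly correlated, provided that their law has no phase transition (Assumption~\ref{a:zero}) and a nondegenerate covariance. What makes the representation linear is \emph{strong augmentation} (Assumption~\ref{a:aug}). If a view retains each attribute with a small constant probability $s$, the representation recovers the attributes with distortion $O(s)$, uniformly over all subpopulations and in $d$ (Theorem~\ref{t:main}). The attribute directions are nearly orthogonal even when the attributes are correlated. As a consequence, the nearest-mean classifier and ridge regression transfer from one source domain to all subpopulations (Theorems~\ref{t:mean} and~\ref{t:ridge}).

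Compared with \citet{haochen2022}, the dimension is logarithmic in the number of subpopulations, the heads are standard, and the target error is zero. The source and the target may both have exponentially small mass and may differ in every attribute other than the class. The two sets of hypotheses are not comparable. Their clusters have arbitrary internal structure and are nearly preserved by augmentation, whereas our augmentation acts on each attribute separately and often destroys it. For dependent attributes some such strength is needed (Proposition~\ref{p:limits}).

Technically, we need pointwise control of an eigenspace of an exponentially large matrix. Mean-square perturbation bounds say nothing about rare subpopulations. We extend functions of the attributes to complex polydiscs, where a contraction lemma from the theory of Lee--Yang zeros gives estimates that do not depend on $d$ (Section~\ref{s:sketch}).

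\paragraph{Additional Related Works.}
The closest results on linear geometry assume independent or symmetric latents. \citet{korchinski2025} obtain parallelograms in spectral word embeddings when binary attributes act independently, and a weak-signal regime already appears in their analysis. \citet{storan2026} treat group-invariant statistics. \citet{zimmermann2021} recover uniformly distributed latents, and \citet{klindt2026} recover independent Gaussian latents up to a rotation. A separate route derives linearity from log-linear or softmax models \citep{arora2016,jiang2024}; our positive-pair probabilities are not assumed to have that form. \citet{park2024} proposed whitening as the way to make concept directions orthogonal.

On the mathematical side, expansions of spectral features under weak dependence are standard on a fixed alphabet \citep{huang2019}. \citet{minlos1996} constructed an invariant subspace of nearly linear functions for lattice Glauber dynamics at high temperature. His small parameter is the interaction, which need not be small here. Mean-square decompositions and eigenvalue bounds for non-product measures appear in \citet{dikstein2018} and \citet{chandrasekaran2026}. The passage from zero-freeness to covariance bounds is used by \citet{alimohammadi2021} and \citet{chen2021}. We also borrow the contraction lemma of \citet{asano1970}, in the form given by \citet{hinkkanen1997}, and two ideas from dynamics: invariant cones, and operators acting on analytic functions \citep{ruelle1976}.

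\section{Preliminaries}\label{s:prelim}

This section describes the data, the loss and our two assumptions.

\paragraph{Attributes.}
A natural datum has $d$ attributes, each with $q\ge2$ possible values. We identify the values with the vertex set $\Omega_0\subset\R^{q-1}$ of a regular simplex, normalized so that a uniform vertex has mean $0$ and covariance $I$. For $q=2$ this is $\{\pm1\}$. A subpopulation is a vector
\[
z=(z_1,\dots,z_d)\in\Omega:=\Omega_0^d\subset\R^n,\qquad n:=d(q-1).
\]
We call $z_i$ the $i$-th block of $z$. Any attribute can serve as the class, and the others then describe the domain. The unlabeled data follow a distribution $\mu$ of full support on $\Omega$, with mean $\bar z$ and covariance $\Gamma$. For $p\in[1,\infty]$, let $p'$ be the dual exponent and let
\[
\kappa_p:=\|\Gamma^{-1}\|_{p\to p}.
\]
Since $\Gamma$ is symmetric and $\tr\Gamma\le n$, we have $\kappa_p=\kappa_{p'}$ and $1\le\kappa_2\le\kappa_p\le\kappa_1$.

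\paragraph{Positive pairs.}
A view $x=(x_1,\dots,x_d)$ of $z$ is drawn through independent channels $x_i\sim A_i(\cdot\mid z_i)$ with finite output sets. A positive pair $(x,x^+)$ consists of two independent views of the same $z\sim\mu$. The learner may see each view through an arbitrary unknown injective map, such as a rendering into pixels. Nothing below depends on that map.

Every function on $\Omega_0$ is affine, so we can write
\[
A_i(x_i\mid z_i)=\pi_i(x_i)\,\bigl(1+\xi_i(x_i)\cdot z_i\bigr).
\]
Here $\pi_i$ is the law of $x_i$ when $z_i$ is uniform, and $\xi_i(x_i)$ is the corresponding posterior mean of $z_i$. We write $\E_\pi$ for the expectation over independent $x_i\sim\pi_i$. Note that $\E_\pi\xi_i=0$ and $\|\xi_i\|_2\le\sqrt q$.

\paragraph{Generalized spectral contrastive loss.}
Following \citet{haochen2022}, we fix $\sigma\ge1$ and minimize
\[
\mathcal L_\sigma(f)=\E\|f(x)-f(x^+)\|_2^2+\sigma\,\bigl\|\E[f(x)f(x)^\top]-I_k\bigr\|_F^2
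\]
over all maps $f$ from views to $\R^k$. Let $1=\lambda_0\ge\lambda_1\ge\dots\ge0$ be the eigenvalues of the normalized adjacency matrix of the positive-pair graph, continued by zeros.

\subsection{Augmentation and dependence assumptions}

The matrix $\E_\pi[\xi_i\xi_i^\top]$ measures the fraction of the variance of attribute $i$ that its own channel preserves. We require these fractions to be comparable.

\begin{assumption}[Retention rate]\label{a:aug}
For some $s,\omega\in(0,1]$ and every $i$, we have $\omega sI\preceq\E_\pi[\xi_i\xi_i^\top]\preceq sI$.
\end{assumption}

Two examples have $\omega=1$. \emph{Masking} shows each attribute with probability $s$ and hides it otherwise, much as a small crop shows only some features of a scene. \emph{Noise} keeps each attribute with probability $\sqrt s$ and otherwise resamples it uniformly. We will take $s$ small but independent of $d$, so a masked view still reveals about $sd$ attributes.

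To limit the dependence between attributes, consider the partition function
\[
Z(u):=\E_{z\sim\mu}\prod_{i=1}^d(1+u_i\cdot z_i),\qquad u\in\C^n,
\]
where the dot product is bilinear. The probability of a view $x$ is $Z(\xi(x))\prod_i\pi_i(x_i)$. Let $\hull_i$ be the convex hull of the values of $\xi_i$, which contains $0$. Let $U_i(r)\subset\C^{q-1}$ be the set of points at $\ell_\infty$ distance less than $r$ from $\hull_i$, and let $U(r)=\prod_iU_i(r)$.

\begin{assumption}[No phase transition]\label{a:zero}
For some $r\in(0,1]$, the polynomial $Z$ has no zero in $U(r)$.
\end{assumption}

Every $\mu$ of full support satisfies this for some $r$. The assumption has content when $r$ stays bounded below as $d$ grows, which is the criterion of \citet{lee1952} for the absence of a phase transition, with a separate field at each site. It allows large correlations, and Section~\ref{s:examples} verifies it for several standard models. For masking, $\hull_i$ does not depend on $s$. For noise, it shrinks with $s$. In both cases one value of $r$ serves for all smaller $s$.

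Throughout, $C$ and $c$ are positive constants that depend only on $(q,\omega,r)$ and may change from line to line. In particular they do not depend on $d$, $p$, $k$ or $\sigma$.

\section{Main Results on Linear Geometry and Transferability}\label{s:main}

Algorithm~\ref{alg} turns the encoder into a representation $\Phi$ of natural data without using labels. Averaging over views is a common convention in the theory \citep{saunshi2022}. For masking it can be avoided, since $\Phi(z)$ is then an affine function of the features of the unmasked input (Appendix~\ref{app:operator}).

\begin{algorithm}[htb]
\caption{Whitened, augmentation-averaged representation}\label{alg}
\begin{algorithmic}[1]
\Require A minimizer $f$ of $\mathcal L_\sigma$ with $k\ge n+1$, and unlabeled views.
\State Center $f$ and compute its covariance over views.
\State Let $\tilde f(x)\in\R^n$ be the top $n$ principal components, each scaled to unit variance.
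\State \Return $\Phi(z):=\E[\tilde f(x)\mid z]$.
\end{algorithmic}
\end{algorithm}

The scale of each attribute is given by the block-diagonal matrix $D$ with blocks
\[
D_i:=\E_\pi\Bigl[\frac{\xi_i\xi_i^\top}{1+\xi_i\cdot\bar z_i}\Bigr].
\]
Its eigenvalues lie in $[cs,Cs]$ (Lemma~\ref{l:posterior}). For masking or noise with $\bar z=0$, it equals $sI$. The following theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{t:main}
Suppose that Assumptions~\ref{a:aug} and~\ref{a:zero} hold and that $\kappa_2^2s\le c$. Then there are an orthogonal matrix $Q$ and a map $e:\Omega\to\R^n$ such that
\begin{equation}\label{e:form}
\Phi(z)=QD^{1/2}\bigl(z-\bar z+e(z)\bigr)\qquad\text{for all }z\in\Omega,
\end{equation}
and, for every $p\in[1,\infty]$ with $\kappa_p^2s\le c$,
\begin{equation}\label{e:lip}
\|e(z)-e(z')\|_p\le C\kappa_p^2s\,\|z-z'\|_p\qquad\text{for all }z,z'\in\Omega.
\end{equation}
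Furthermore, $cs/\kappa_2\le\lambda_n\le\lambda_1\le Cs$ and $\lambda_{n+1}\le C\kappa_2s^2$.
\end{theorem}

To interpret the theorem, take $p=2$ and change one attribute, say from cat to dog. Up to a relative error $C\kappa_2^2s$, the representation moves by a vector that does not depend on the other attributes. This is the parallelogram law. Because $D$ is block diagonal, the vectors of different attributes are orthogonal. For $p=\infty$, the theorem says that one affine map reads every attribute of every subpopulation with error $C\kappa_1^2s$.

The correlations between attributes do not appear in $D$. Whitening is responsible for this. The unwhitened directions of two correlated attributes need not be orthogonal (Appendix~\ref{app:examples}).

We now turn to transfer. Let the class be $z_1$, and let $\nu$ be the source distribution on $\Omega$. Define the distance from a point to the source by
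\[
R_p(z):=\E_{z'\sim\nu}\|z-z'\|_p.
\]
The \emph{nearest-mean head} computes $b_y=\E_\nu[\Phi(z)\mid z_1=y]$ for each class $y$ and predicts the class whose mean is closest to $\Phi(z)$. It is a linear classifier.

\begin{theorem}\label{t:mean}
Suppose that Assumptions~\ref{a:aug} and~\ref{a:zero} hold. Let $\nu$ be any distribution under which every class occurs and the class is independent of the other attributes. Then the nearest-mean head is correct at every $z$ with $\kappa_p^2s\,(1+R_p(z))\le c$. In particular, if $\kappa_1^2s\le c$, it is correct at every $z\in\Omega$.
\end{theorem}

The source may consist of just $q$ points that differ only in their class. The last statement then gives zero error on all $q^d$ subpopulations from $d(q-1)+1$ features. If only the smallest eigenvalue of $\Gamma$ is controlled, the case $p=2$ covers all targets that differ from the source in at most $c/(\kappa_2^2s)^2$ attributes.

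\subsection{Linear transferability with spurious correlations}

Class means are misleading when the class is correlated with other attributes in the source. Ridge regression, the head studied by \citet{shen2022}, handles this case. Let $F$ be the set of attributes that are not constant under $\nu$, and assume $1\in F$. Put $\kappa_S:=\|\Cov_\nu(z_F)^{-1}\|_{p\to p}\ge1$. For each class $y$, let $h_y(z)=w\cdot\Phi(z)+w_0$ minimize
\[
\E_\nu\bigl(h_y(z)-\mathbf 1[z_1=y]\bigr)^2+\tau s\|w\|_2^2 .
\]

\begin{theorem}\label{t:ridge}
Suppose that Assumptions~\ref{a:aug} and~\ref{a:zero} hold, and that the partition function of $\nu$ has no zero with $\|u\|_\infty<r$. If $\kappa_S\kappa_p^2s\le c$ and $\tau=(\kappa_p^2s/\kappa_S)^{1/2}$, then
\[
\bigl|h_y(z)-\mathbf 1[z_1=y]\bigr|\le C(\kappa_S\kappa_p^2s)^{1/2}R_p(z)\qquad\text{for all }y\in\Omega_0,\ z\in\Omega.
\]
In particular, for $p=\infty$ the largest score gives the correct class at every $z\in\Omega$.
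\end{theorem}

Both transfer theorems are proved in Appendix~\ref{app:transfer}. Under masking with $r\le1/q$, the zero-free condition on $\nu$ holds automatically when $\nu$ is $\mu$ conditioned on the values of some attributes, for example on being a photo.

All three theorems concern exact minimizers of the population loss over all functions. We make no claim about finite samples, restricted architectures or InfoNCE. Our constants are not optimized and grow exponentially in $1/r$.

\section{Proof Sketch}\label{s:sketch}

\textbf{Key challenge:} The coordinates of $\Phi$ are scaled top eigenfunctions of the operator
\[
Pg(z):=\E\bigl[\,\E[g\mid x]\,\bigm|\,z\bigr],
\]
which draws a view and then resamples the attributes from their posterior. We must show that these eigenfunctions are nearly linear at every point, including points of probability $e^{-\Theta(d)}$.

\subsection{Warmup case: independent attributes}

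If $\mu$ is a product measure and we use masking, a product of $j$ centered functions of distinct attributes is an eigenfunction with eigenvalue $s^j$. The top nonconstant eigenfunctions are exactly the linear ones.

\subsection{When $sd\ll1$}

For a general $\mu$ and tiny $s$, a masked view rarely reveals two attributes. Up to an additive constant,
\begin{equation}\label{e:heur}
Pg(z)\approx s\sum_i\E[g\mid z_i]=z\cdot D\Cov(z,g).
\end{equation}
The right side is linear in $z$, whatever the dependence. The direct bound on its relative error grows with $sd$, so this argument fails as soon as a typical view reveals anything.

\subsection{When $s$ is constant and $d$ is large}

We prove that \eqref{e:heur} still holds with error $O(s^2)$, in a norm given by the largest gradient of $g$ on a complex polydisc. The posterior mean $\E[g\mid x]$ is the value at $u=\xi(x)$ of a rational function with denominator $Z(u)$. Asano's lemma bounds the gradient of this function on the zero-free region, with no factor depending on $d$.

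Next we multiply the strength of the augmentation by a complex number $t$. Averaging over one channel has norm at most $1$ on bounded analytic functions as long as $|t|\le c/s$. The same then holds for $d$ channels, and the Schwarz lemma in $t$ bounds everything beyond the first-order term.

So $P$ shrinks nearly linear functions by a factor of order $s$, while the nonlinear part of its output is of order $s^2$. An invariant cone argument places the top eigenspace close to the linear functions. Finally, the inner product of the whitened features is the kernel of $P$ restricted to that eigenspace, and \eqref{e:heur} identifies it as approximately $(z-\bar z)^\top D(z'-\bar z)$. This gives orthogonality.

\section{Examples and Limits}\label{s:examples}

We first list families to which the theorems apply uniformly in $d$. An Ising model is a distribution $\mu(z)\propto\exp(\sum_{i<j}J_{ij}z_iz_j+\sum_ih_iz_i)$ on $\{\pm1\}^d$, where $J$ is symmetric with zero diagonal. The zero-free regions below are classical or follow by known methods. All statements in this section are proved in Appendix~\ref{app:examples}.

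\begin{proposition}\label{p:examples}
In each case below, Assumption~\ref{a:zero} holds, and $1/r$ and $\kappa_2$ are bounded in terms of $q$, $B$ and $\delta>0$ only. In cases (a) and (d), so is $\kappa_1$.
\begin{enumerate}
\item[(a)] Independent groups of at most $B$ attributes, where each configuration of a group has probability at least $\delta$, with any augmentation.
\item[(b)] Ising models with $\sum_j\frac12\sinh(2|J_{ij}|)\le1-\delta$ and $|h_i|\le B$, with any augmentation.
\item[(c)] Ising models with $J_{ij}\ge0$, $h_i\ge\delta$ and $h_i+\sum_jJ_{ij}\le B$, with noise augmentation and $\sqrt s\le\frac12\tanh\delta$.
\item[(d)] The $\pm1$ membership vectors of determinantal point processes with real symmetric marginal kernel $\delta I\preceq N\preceq(1-\delta)I$, with any augmentation.
\end{enumerate}
\end{proposition}

Case (c) allows any interaction graph and any fixed coupling strength $B$. To state the limits of Theorem~\ref{t:main}, define the \emph{distortion} $\epsilon^*$ as the smallest $\ell_2$ Lipschitz constant of $e$ among all decompositions~\eqref{e:form}.

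\begin{proposition}\label{p:limits}
Call two unbiased binary attributes with correlation $3/4$ a correlated pair.
\begin{enumerate}
\item[(a)] \emph{The rate is optimal.} For one correlated pair under masking, $\epsilon^*\ge s$ for all $s<1$.
\item[(b)] \emph{Weak augmentation can fail.} For three independent correlated pairs under masking with $\frac12\le s<1$, the map $\Phi$ is unchanged when the two attributes of a pair are swapped. No head on $\Phi$ recovers $z_1$.
\item[(c)] \emph{Coexisting phases can fail.} Let $\mu=\frac12(\mu_0+\mu_1)$, where $\mu_b$ is the product measure on $\{\pm1\}^d$ with coordinate means $b/2$. Then $\kappa_1\le3$. Yet under noise with any fixed $s\in(0,1)$, the second phase collapses: $\tr\Cov_{\mu_1}(\Phi)\le e^{-\Omega(d)}$.
\item[(d)] \emph{Long-range order forces distortion.} Under Assumption~\ref{a:aug} alone,
\[
\epsilon^*\ge\sqrt{\lambda_{\max}(\Gamma)/n}-\sqrt{q/(\omega sn)}.
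\]
\end{enumerate}
\end{proposition}

For the simplest model with a phase transition, the upper and lower bounds meet at the critical point.

\begin{corollary}\label{c:cw}
Consider the Curie--Weiss model, with $J_{ij}=\beta/d\ge0$ and $h=0$, under masking or noise. If $\beta<1$, then $\limsup_{d\to\infty}\epsilon^*=O_\beta(s)$ as $s\to0$. If $\beta>1$, then $\liminf_{d\to\infty}\epsilon^*\ge m_\beta$ for every fixed $s$, where $m_\beta$ is the positive solution of $m=\tanh(\beta m)$.
\end{corollary}

\appendix

\section{Relationship between the representation and the operator $P$}\label{app:operator}

Let $T\varphi(z)=\E[\varphi(x)\mid z]$. Its adjoint is $T^*g(x)=\E[g(z)\mid x]$. The random walk on the positive-pair graph is $T^*T$, and $P=TT^*$. So $P$ is positive semidefinite on $L^2(\mu)$, and its nonzero eigenvalues are the nonzero $\lambda_j$.

\begin{lemma}\label{l:features}
Suppose $\lambda_1<1$ and $\lambda_n>0$. Then, up to an orthogonal matrix, $\Phi=(\sqrt{\lambda_j}\,\chi_j)_{j=1}^n$, where the $\chi_j$ are orthonormal mean-zero eigenfunctions of $P$ with eigenvalues $\lambda_j$.
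\end{lemma}

\begin{proof}
By Proposition~C.1 of \citet{haochen2022}, the Gram operator of a minimizer of $\mathcal L_\sigma$ is a best rank-$k$ positive semidefinite approximation of $I-(I-T^*T)/\sigma$. Hence, up to an orthogonal matrix, the coordinates of $f$ are $(1-(1-\lambda_j)/\sigma)^{1/2}\varphi_j$ for $0\le j<k$. Here the $\varphi_j$ are orthonormal eigenfunctions of $T^*T$ with $\varphi_0=1$, and we pad with zeros if $k$ exceeds the number of views. Centering removes $\varphi_0$. The remaining variances are nonincreasing in $j$, so $\tilde f=(\varphi_1,\dots,\varphi_n)$ for some choice of these eigenfunctions. Take $\chi_j=T\varphi_j/\sqrt{\lambda_j}$.
\end{proof}

For masking, the unmasked view $x=z$ has $T^*\chi_j(x)=\chi_j(z)$. So $\sqrt{\lambda_j}\chi_j(z)=\lambda_j\varphi_j(x)$, which justifies the remark before Algorithm~\ref{alg}.

\section{Consequences of zero-freeness}\label{app:zero}

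Let $\disc(a)=\{v:\|v\|_\infty\le a\}$ be the closed complex polydisc. A polynomial is \emph{multi-affine} if it has degree at most one in each scalar variable. For a function $Y$ analytic near $0$ and a set $S$ of scalar coordinates, let $Y_S$ be the Taylor coefficient of $v^S=\prod_{l\in S}v_l$. For a multi-affine $g$, define
\[
\langle g,Y\rangle:=\sum_Sg_SY_S .
\]
The first lemma follows from Asano's contraction \citep{asano1970,hinkkanen1997}. We include the proof.

\begin{lemma}\label{l:asano}
Let $g$ and $Y$ be multi-affine. Suppose $Y(0)=1$ and $Y$ has no zero in $\disc(a)$. Then $|\langle g,Y\rangle|\le\sup_{\disc(1/a)}|g|$.
\end{lemma}

\begin{proof}
By rescaling we may take $a=1$. Suppose $\alpha_0+\alpha_1v+\alpha_2w+\alpha_3vw$ has no zero with $|v|,|w|\le1$. Putting $v=w$ and considering the product of the roots shows that $|\alpha_3|<|\alpha_0|$. So its contraction $\alpha_0+\alpha_3v$ has no zero with $|v|\le1$.

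Now let $|\gamma|>\sup_{\disc(1)}|g|$. The polynomial $(g(w)-\gamma)Y(v)$ has no zero in the unit polydisc. Contracting the pairs $(v_l,w_l)$ one at a time preserves this property and produces $\sum_Sg_SY_Sv^S-\gamma$. Evaluating at $v=(1,\dots,1)$ gives $\langle g,Y\rangle\ne\gamma$.
\end{proof}

The next lemma is a version for gradients.

\begin{lemma}\label{l:pairing}
Let $g$ and $Y$ be as in Lemma~\ref{l:asano}. Let $\phi$ be analytic near $\disc(a)$, with $\phi(0)=0$. Then
\[
|\langle g,Y\phi\rangle|\le\sup_{\disc(2/a)}\|\nabla g\|_p\cdot\sup_{\disc(a)}\|\nabla\phi\|_{p'} .
\]
\end{lemma}

\begin{proof}
Let $h=\sum_{S\ne\emptyset}\phi_S\,\partial_Sg$. This polynomial is multi-affine, and comparing coefficients gives $\langle g,Y\phi\rangle=\langle h,Y\rangle$. Let $\zeta$ have independent coordinates, uniform on the unit circle. We have $\partial_lg(w+y)=\sum_{S\ni l}\partial_Sg(w)\,y^{S\setminus\{l\}}$. Orthogonality of the monomials in $\zeta$ therefore gives
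\[
\E_\zeta\bigl[\partial_l\phi(ta\zeta)\,\partial_lg(w+\bar\zeta/a)\bigr]=\sum_{S\ni l}t^{|S|-1}\phi_S\,\partial_Sg(w)\qquad(0\le t\le1).
\]
Sum over $l$ and use $\int_0^1|S|t^{|S|-1}dt=1$ to obtain
\[
h(w)=\int_0^1\E_\zeta\bigl[\nabla\phi(ta\zeta)\cdot\nabla g(w+\bar\zeta/a)\bigr]\,dt .
\]
H\"older's inequality bounds $|h|$ on $\disc(1/a)$ by the claimed quantity. Apply Lemma~\ref{l:asano} to $h$.
\end{proof}

The following bound is the standard link between zero-freeness and correlations \citep{alimohammadi2021,chen2021}.

\begin{lemma}\label{l:hessian}
Let $W$ be multi-affine with no zero in $y_0+\disc(2a)$. On $y_0+\disc(a)$ we have $\|\nabla\log W\|_\infty\le1/a$, and $\|\nabla^2\log W\|_{p\to p}\le4/a^2$ for every $p$.
\end{lemma}

\begin{proof}
Let $y\in y_0+\disc(b)$ with $b<2a$. Adding $t$ to coordinate $l$ multiplies $W(y)$ by $1+t\,\partial_l\log W(y)$, which must be nonzero for $|t|\le2a-b$. So $|\partial_l\log W(y)|\le1/(2a-b)$. The choice $b=a$ gives the first claim.

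For the second, take $b=3a/2$ and $y\in y_0+\disc(a)$. Apply Cauchy's estimate to $t\mapsto\partial_l\log W(y+t\theta)$ on $|t|\le a/2$, where $\|\theta\|_\infty\le1$ is arbitrary. It shows that each row of the Hessian has $\ell_1$ norm at most $4/a^2$. The Hessian is symmetric, so the Schur test applies.
\end{proof}

We now return to $\mu$. Consider the multi-affine polynomial in $2n$ variables
\[
\mathcal Z(u,v):=\E_\mu\prod_i(1+u_i\cdot z_i)(1+v_i\cdot z_i).
\]
On $\Omega_0$, the $i$-th factor equals $(1+u_i\cdot v_i)+(u_i+v_i+\mathcal B(u_i,v_i))\cdot z_i$, where $\mathcal B$ is a bilinear map depending only on $q$. For $u_i\in U_i(r)$ and small $v_i$, this is a nonzero multiple of $1+u_i'\cdot z_i$ with $\|u_i'-u_i\|_\infty=O_q(\|v_i\|_\infty)$. By Assumption~\ref{a:zero}, we can therefore fix $a=a(q,r)\in(0,r/(4q)]$ such that
\begin{equation}\label{e:joint}
\mathcal Z\text{ has no zero in }(u,0)+\disc(2a)\qquad\text{for every }u\in U(r/2).
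\end{equation}
Put $K=2/a$. Then $\disc(K)$ contains the convex hull of $\Omega$.

Each function $g$ on $\Omega$ extends uniquely to a polynomial on $\C^n$ that is affine in each block. We identify $g$ with this extension and define
\[
|g|_p:=\sup_{w\in\disc(K)}\|\nabla g(w)\|_p,\qquad
Mg(u):=\frac{\E_\mu\bigl[g(z)\prod_i(1+u_i\cdot z_i)\bigr]}{Z(u)} .
\]
Then $\E[g\mid x]=Mg(\xi(x))$ and $\nabla Mg(0)=\Cov(z,g)$. Integrating along a segment gives
\begin{equation}\label{e:segment}
|g(z)-g(z')|\le|g|_{p'}\|z-z'\|_p\qquad(z,z'\in\Omega).
\end{equation}
We write $u[j\to y]$ for $u$ with its $j$-th block replaced by $y$.

\begin{lemma}\label{l:posterior}
Suppose that Assumption~\ref{a:zero} holds. For all functions $g,h$ on $\Omega$ and all $u\in U(r/2)$:
\begin{enumerate}
\item[(i)] $\|\nabla Mg(u)\|_p\le K^2|g|_p$.
\item[(ii)] $|\Cov_\mu(g,h)|\le K^2|g|_p|h|_{p'}$.
\item[(iii)] $c\le|Z(u[j\to y])/Z(u)|\le C$ for all $j$ and all $y\in U_j(r/2)$.
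\end{enumerate}
If Assumption~\ref{a:aug} also holds, then $\|D\|_{p\to p}\le Cs$ and $\|D^{-1}\|_{p\to p}\le C/s$.
\end{lemma}

\begin{proof}
(i) Let $Y_u(v)=\mathcal Z(u,v)/Z(u)$. Since $\langle g,\prod_i(1+v_i\cdot z_i)\rangle=g(z)$, we have $Mg(u)=\langle g,Y_u\rangle$. Differentiating in a direction $\theta\in\C^n$ gives $\theta\cdot\nabla Mg(u)=\langle g,Y_u\phi\rangle$, where
\[
\phi(v)=\theta\cdot\bigl(\nabla_u\log\mathcal Z(u,v)-\nabla_u\log\mathcal Z(u,0)\bigr).
\]
By \eqref{e:joint} and Lemma~\ref{l:hessian}, $\|\nabla\phi\|_{p'}\le K^2\|\theta\|_{p'}$ on $\disc(a)$. Lemma~\ref{l:pairing} and duality give (i).

(ii) Let $\phi=Mh-Mh(0)$. Then $Z(v)\phi(v)=\E_\mu[(h-\E_\mu h)\prod_i(1+v_i\cdot z_i)]$, so $\Cov_\mu(g,h)=\langle g,Z\phi\rangle$. As $\disc(a)\subset U(r/2)$, Lemma~\ref{l:pairing} and part (i) give the bound.

(iii) Lemma~\ref{l:hessian} gives $\|\nabla\log Z\|_\infty\le1/a$ on $U(r/2)$. Integrate along the segment from $u_j$ to $y$. It lies in the convex set $U_j(r/2)$ and has length $O_q(1)$.

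Finally, $1+\xi_j\cdot\bar z_j=Z(0[j\to\xi_j])$ is nonnegative, so it lies in $[c,C]$ by (iii). Each block $D_j$ therefore has eigenvalues in $[cs,Cs]$. The blocks have size $q-1$, so the bounds hold for every $p$.
\end{proof}

The proofs of (i) and (ii) do not use full support. Taking $\hull_i=\{0\}$, we see that (ii) holds with the same $K$ for every distribution whose partition function has no zero with $\|u\|_\infty<r$.

\section{Proof of Theorem~\ref{t:main}}\label{app:main}

Assumptions~\ref{a:aug} and~\ref{a:zero} are in force. Fix $p$ and write $\kappa=\kappa_p=\kappa_{p'}$. For a real matrix $B$ and a map $e:\Omega\to\R^n$, define
\[
\|B\|:=\max_{t\in\{p,p'\}}\|B\|_{t\to t},\qquad
[e]:=\max_{t\in\{p,p'\}}\ \sup_{\theta\in\R^n,\ \|\theta\|_t\le1}|\theta\cdot e|_t .
\]
The matrix norm is submultiplicative and invariant under transposition. We have $[z]=1$ and $[Be]\le\|B\|[e]$. Lemma~\ref{l:posterior}(ii) gives
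\begin{equation}\label{e:cov}
\|\Cov(e,e')\|\le K^2[e][e'] .
\end{equation}
We prove the following stronger statement. By \eqref{e:segment} and duality, it implies Theorem~\ref{t:main}.

\begin{theorem}\label{t:strong}
If $\kappa^2s\le c$, then \eqref{e:form} holds with $[e]\le C\kappa^2s$, where $Q$ and $e$ do not depend on $p$. Moreover, $cs/\kappa\le\lambda_n\le\lambda_1\le Cs$ and $\lambda_{n+1}\le C\kappa s^2$.
\end{theorem}

For $w\in\disc(K)$, $t\in\C$ and a function $\phi$ on $U_i(r/2)$, define
\[
\Lambda_{i,t}\,\phi:=(1-t)\,\phi(0)+t\,\E_\pi\bigl[(1+\xi_i\cdot w_i)\,\phi(\xi_i)\bigr].
\]
This functional fixes constants. The first lemma says that it has norm one even for large complex $t$.

\begin{lemma}\label{l:harnack}
There is a constant $C_0$ such that $|\Lambda_{i,t}\,\phi|\le\sup|\phi|$ for all $w\in\disc(K)$, all $|t|\le1/(C_0s)$ and all bounded analytic $\phi$ on $U_i(r/2)$.
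\end{lemma}

\begin{proof}
After multiplying by a scalar, we may assume $\sup|\phi|=1$ and $\phi(0)\ge0$. Then $h=1-\phi$ has nonnegative real part. Let $y\in\hull_i$ and $\|\theta\|_2=1$. Carath\'eodory's coefficient inequality, on the disc of radius $r/2$ through $y$ in direction $\theta$, gives
\[
|\partial_\theta^jh(y)|\le2\,j!\,(2/r)^j\operatorname{Re}h(y)\qquad(j\ge1).
\]
Integrating the case $j=1$ along the segment from $0$ to $y$ yields $\operatorname{Re}h(y)\le e^{4\sqrt q/r}h(0)$. So the first and second directional derivatives of $\phi$ are at most $Ch(0)$ in modulus on $\hull_i$. Since $\E_\pi\xi_i=0$,
\begin{align*}
\E_\pi[(1+\xi_i\cdot w_i)\phi(\xi_i)]-\phi(0)
={}&\E_\pi\bigl[\phi(\xi_i)-\phi(0)-\xi_i\cdot\nabla\phi(0)\bigr]\\
&+\E_\pi\bigl[(\xi_i\cdot w_i)(\phi(\xi_i)-\phi(0))\bigr].
\end{align*}
By Taylor's theorem, the right side has modulus at most $Ch(0)\,\E_\pi\|\xi_i\|_2^2\le C_0s\,h(0)$. Hence $|\Lambda_{i,t}\phi|\le\phi(0)+h(0)=1$.
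\end{proof}

The next lemma is the precise form of \eqref{e:heur}.

\begin{lemma}\label{l:expansion}
If $s\le1/C_0$, then for every function $g$ on $\Omega$ and every $w\in\disc(K)$,
\[
\bigl\|\nabla Pg(w)-D\Cov(z,g)\bigr\|_p\le Cs^2|g|_p .
\]
\end{lemma}

\begin{proof}
Let $G=Mg$. The polynomial extension of $Pg$ is
\begin{equation}\label{e:Pg}
Pg(w)=\E_\pi\Bigl[G(\xi)\prod_i(1+\xi_i\cdot w_i)\Bigr].
\end{equation}
Define an analytic map $\psi:U(r/2)\to\C^n$ with blocks $\psi_j(u)=\E_\pi\bigl[\xi_j\,G(u[j\to\xi_j])\bigr]$.

We first bound $\psi$. Write $\nabla_j$ for the gradient in block $j$. The function $y\mapsto Z(u[j\to y])\,\bigl(G(u[j\to y])-G(u)\bigr)$ is affine. At $y=u_j$ it vanishes and has gradient $Z(u)\nabla_jG(u)$. Therefore
\begin{equation}\label{e:mobius}
G(u[j\to y])-G(u)=\frac{Z(u)}{Z(u[j\to y])}\,(y-u_j)\cdot\nabla_jG(u).
\end{equation}
By Lemma~\ref{l:posterior}(iii), this analytic function of $y$ is bounded by $C\|\nabla_jG(u)\|_p$ on $U_j(r/2)$. By Cauchy's estimate, its Lipschitz constant on $\hull_j$ has a bound of the same form. Since $\E_\pi\xi_j=0$, we may subtract $G(u[j\to0])$ in the definition of $\psi_j$. This gives $\|\psi_j(u)\|_p\le Cs\|\nabla_jG(u)\|_p$. Combining the blocks and using Lemma~\ref{l:posterior}(i),
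\begin{equation}\label{e:psi}
\|\psi(u)\|_p\le Cs|g|_p\qquad\text{for all }u\in U(r/2).
\end{equation}
At $u=0$, equation~\eqref{e:mobius} gives $\psi(0)=D\nabla G(0)=D\Cov(z,g)$.

Now let $\Psi(t)=(\Lambda_{1,t}\otimes\dots\otimes\Lambda_{d,t})\psi$, where $\Lambda_{i,t}$ acts on the block $u_i$. This is a vector of polynomials in $t$, and $\Psi(0)=\psi(0)$. Since $\psi_j$ does not depend on $u_j$, differentiating \eqref{e:Pg} shows that $\Psi(1)=\nabla Pg(w)$.

Let $\|\theta\|_{p'}\le1$. Each $\Lambda_{i,t}$ is a finite combination of evaluations, so it preserves analyticity in the remaining blocks. We may thus apply Lemma~\ref{l:harnack} to $\theta\cdot\psi$ one block at a time. With \eqref{e:psi}, this gives $|\theta\cdot\Psi(t)|\le Cs|g|_p$ for $|t|\le1/(C_0s)$. The Schwarz lemma now yields $|\theta\cdot(\Psi(1)-\Psi(0))|\le2Cs|g|_p\cdot C_0s$.
\end{proof}

For a real function $g$, let $\ell(g)=\nabla g(0)$ be its linear coefficient and $g^\circ=g-\ell(g)\cdot z$ its remainder. Then $|g|_p\le\|\ell(g)\|_p+|g^\circ|_p$ and $\Cov(z,g)=\Gamma\ell(g)+\Cov(z,g^\circ)$. By Lemmas~\ref{l:posterior} and~\ref{l:expansion}, there is a constant $L=L(q,\omega,r)\ge1$ such that
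\begin{align}
|(Pg)^\circ|_p&\le Ls^2\bigl(\|\ell(g)\|_p+|g^\circ|_p\bigr),\label{e:c1}\\
\|\ell(Pg)-D\Gamma\ell(g)\|_p&\le Ls^2\|\ell(g)\|_p+Ls\,|g^\circ|_p,\label{e:c2}\\
\|D\Gamma\ell(g)\|_p&\ge\frac{s}{L\kappa}\|\ell(g)\|_p.\label{e:c3}
\end{align}
These three inequalities locate the top eigenspace.

\begin{lemma}\label{l:cone}
Suppose $s\le1/C_0$ and $16L^4\kappa^2s\le1$. Put
\[
\eta=4L^2\kappa s,\qquad\lambda_{\mathrm{hi}}=\frac{s}{2L\kappa},\qquad\lambda_{\mathrm{lo}}=5L^3\kappa s^2 .
\]
Then $\lambda_n\ge\lambda_{\mathrm{hi}}>\lambda_{\mathrm{lo}}\ge\lambda_{n+1}$. Every $g$ in the span $V$ of the top $n$ mean-zero eigenfunctions of $P$ satisfies $|g^\circ|_p\le\eta\|\ell(g)\|_p$.
\end{lemma}

\begin{proof}
We work modulo constants, where $|\cdot|_p$ is a norm. Let $\eta'=1/(4L^2\kappa)$, so that $\eta\le\eta'\le1$. Define the cones $\cone_\gamma=\{g:|g^\circ|_p\le\gamma\|\ell(g)\|_p\}$. The hypothesis gives $\lambda_{\mathrm{lo}}/\lambda_{\mathrm{hi}}=10L^4\kappa^2s<1$.

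If $g\in\cone_{\eta'}$, then \eqref{e:c2} and \eqref{e:c3} give
\begin{equation}\label{e:grow}
\|\ell(Pg)\|_p\ge\Bigl(\frac s{L\kappa}-Ls^2-\frac s{4L\kappa}\Bigr)\|\ell(g)\|_p\ge\lambda_{\mathrm{hi}}\|\ell(g)\|_p .
\end{equation}
By \eqref{e:c1}, $|(Pg)^\circ|_p\le2Ls^2\|\ell(g)\|_p\le\eta\|\ell(Pg)\|_p$. So $P$ maps $\cone_{\eta'}$ into $\cone_\eta\subseteq\cone_{\eta'}$. If instead $g\notin\cone_{\eta'}$, then \eqref{e:c1} gives
\begin{equation}\label{e:shrink}
|(Pg)^\circ|_p\le Ls^2(1/\eta'+1)\,|g^\circ|_p\le\lambda_{\mathrm{lo}}|g^\circ|_p .
\end{equation}

Let $V'$ be the span of the mean-zero eigenfunctions with eigenvalue greater than $\lambda_{\mathrm{lo}}$. Take $g\in V'$, and let $g_t=P^{-t}g\in V'$. If $g_t\in\cone_{\eta'}$ for some $t\ge1$, then $g\in\cone_\eta$. Otherwise \eqref{e:shrink} gives $|g^\circ|_p\le\lambda_{\mathrm{lo}}^t|g_t^\circ|_p$ for all $t$. The right side tends to $0$ by the definition of $V'$, so again $g\in\cone_\eta$. Thus $V'\subseteq\cone_\eta$. In particular $\ell$ is injective on $V'$, and $\dim V'\le n$.

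A nonzero linear function $g$ lies in $\cone_\eta$, so $\|\ell(P^tg)\|_p\ge\lambda_{\mathrm{hi}}^t\|\ell(g)\|_p$ for all $t$ by \eqref{e:grow}. It therefore cannot lie in the span of the eigenfunctions with eigenvalue less than $\lambda_{\mathrm{hi}}$. The linear functions form a space of dimension $n$, so at least $n$ nontrivial eigenvalues are at least $\lambda_{\mathrm{hi}}$. Hence $\dim V'=n$ and $V'=V$.
\end{proof}

It remains to identify the metric on $V$.

\begin{proof}[Proof of Theorem~\ref{t:strong}]
Lemmas~\ref{l:posterior} and~\ref{l:expansion} give $|Pg|_p\le Cs|g|_p$, so $\lambda_1\le Cs<1$. Lemma~\ref{l:cone} gives the other eigenvalue bounds, and Lemma~\ref{l:features} applies.

The map $\ell:V\to\R^n$ is a linear bijection. So there is a mean-zero map $v:\Omega\to\R^n$ with $\theta\cdot v\in V$ and $\ell(\theta\cdot v)=\theta$ for all $\theta$. Write $v=z-\bar z+e_0$. Lemma~\ref{l:cone}, applied with $p$ and with $p'$, gives $[e_0]\le\eta$. By \eqref{e:cov} and a Neumann series,
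\[
\|\Cov(v)-\Gamma\|\le3K^2\eta,\qquad\|\Cov(v)^{-1}\|\le2\kappa,
\]
where we used that $\kappa\eta=4L^2\kappa^2s$ is small.

The coordinates of $\Phi$ form a basis of $V$, so $\Phi=Wv$ for an invertible matrix $W$. Let $H=W^\top W$. By Lemma~\ref{l:features}, $Pg=\Phi\cdot\E_\mu[\Phi g]$ for $g\in V$. Taking $g=\theta\cdot v$ gives $\ell(Pg)=H\Cov(v)\theta$. So \eqref{e:c2} yields
\[
\|H\Cov(v)-D\Gamma\|\le Ls^2+Ls\eta\le Cs\eta .
\]
From the identity $H-D=\bigl[(H\Cov(v)-D\Gamma)+D(\Gamma-\Cov(v))\bigr]\Cov(v)^{-1}$ we obtain
\[
\|D^{-1}H-I\|\le C\kappa\eta\le\tfrac12 .
\]

Let $X$ be the square root of $D^{-1}H$ given by the binomial series. Then $\|X-I\|\le C\kappa\eta$. Each matrix $D(D^{-1}H)^j$ is symmetric, so $DX$ is symmetric and $X^\top DX=DX^2=H$. Consequently $Q=W(D^{1/2}X)^{-1}$ is orthogonal, and $\Phi=QD^{1/2}Xv$. This is \eqref{e:form} with
\[
e=(X-I)(z-\bar z)+Xe_0,\qquad[e]\le C\kappa\eta\le C\kappa^2s .
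\]
None of $v$, $W$ and $X$ depends on $p$.
\end{proof}

\section{Proofs of Theorems~\ref{t:mean} and~\ref{t:ridge}}\label{app:transfer}

Put $\epsilon=\kappa_p^2s$ and $\tilde z=z+e(z)$. Then $\Phi(z)$ equals $QD^{1/2}\tilde z$ plus a constant. In both theorems, the final statement follows by taking $p=\infty$, because $\kappa_\infty=\kappa_1$ and $R_\infty\le2\sqrt q$.

\begin{proof}[Proof of Theorem~\ref{t:mean}]
Let $z$ have class $y$, let $y'\ne y$, and put $R=R_p(z)$. Let $m_y=\E_\nu[\tilde z\mid z_1=y]$. By independence, we can sample the source conditioned on any class by drawing $z'\sim\nu$ and overwriting its first attribute. Using this coupling and \eqref{e:lip} with exponent $p'$,
\[
m_y-m_{y'}=\Delta+\delta,\qquad\Delta=(y-y',0,\dots,0),\qquad\|\delta\|_{p'}\le C\epsilon .
\]
Using \eqref{e:lip} with exponent $p$,
\[
\tilde z-m_y=\Delta'+\delta',\qquad\Delta'=z-\E_\nu[z'\mid z_1'=y],\qquad\|\Delta'\|_p\le R,\qquad\|\delta'\|_p\le C\epsilon R .
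\]
Expanding the squares gives
\[
\|\Phi(z)-b_{y'}\|_2^2-\|\Phi(z)-b_y\|_2^2=(\Delta+\delta)^\top D(\Delta+\delta)+2(\Delta'+\delta')^\top D(\Delta+\delta).
\]
For small $\epsilon$, the first term is at least $s/C$, as its first block alone shows. The first block of $\Delta'$ is zero and $D$ is block diagonal, so $\Delta'^\top D\Delta=0$. By H\"older's inequality, the second term then has modulus at most $Cs\epsilon R$. The sum is positive when $\epsilon(1+R)\le c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:ridge}]
Put $\gamma=(\epsilon\kappa_S)^{1/2}$, so that $\gamma=\tau\kappa_S=\epsilon/\tau$. We have $\mathbf 1[z_1=y]=1/q+\theta^*\cdot z$ with $\theta^*=(y/q,0,\dots,0)$. In the variable $\theta=D^{1/2}Q^\top w$, the head is $\theta\cdot\tilde z$ plus a constant. The penalty is $\tau\theta^\top D'\theta$, where $D'=sD^{-1}$ is block diagonal and $\|D'\|,\|D'^{-1}\|\le C$. The normal equations give
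\[
B(\theta-\theta^*)=-\Cov_\nu(\tilde z,e)\,\theta^*-\tau D'\theta^*,\qquad B:=\Cov_\nu(\tilde z)+\tau D' .
\]

Let $B_0=\Cov_\nu(z)+\tau D'$. Inequality~\eqref{e:cov} holds for $\nu$, by the remark ending Appendix~\ref{app:zero}. With Theorem~\ref{t:strong}, it gives $\|B-B_0\|\le C\epsilon$ and $\|\Cov_\nu(\tilde z,e)\|\le C\epsilon$.

The matrix $B_0$ splits along $F$ and its complement. On $F$ its inverse has norm at most $2\kappa_S$, because $\tau\kappa_S$ is small. On the complement its inverse has norm at most $C/\tau$. Hence $\|B_0^{-1}\|\le C/\tau$ and $\|B_0^{-1}(B-B_0)\|\le C\gamma\le\frac12$. Since $D'\theta^*$ is supported on $F$,
\[
\|\theta-\theta^*\|_{p'}\le C(\epsilon/\tau+\tau\kappa_S)\le C\gamma .
\]
The residual $h_y-\mathbf 1[z_1=y]$ equals $(\theta-\theta^*)\cdot z+\theta\cdot e$ plus a constant, so its seminorm $|\cdot|_{p'}$ is at most $C\gamma$. It has mean zero under $\nu$, because the intercept is not penalized. Averaging \eqref{e:segment} over $z'\sim\nu$ finishes the proof.
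\end{proof}

For the remark after Theorem~\ref{t:ridge}, suppose $\nu$ is $\mu$ conditioned on $z_j=y_j$ for $j\notin F$. Its partition function is a positive multiple of $Z(u_F,y)\prod_{j\notin F}(1+u_j\cdot y_j)$. Under masking $y_j\in\hull_j$, and $\|y_j\|_1\le q-1$. So no factor vanishes when $\|u\|_\infty<r\le1/q$.

\section{Proofs for Section~\ref{s:examples}}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{p:examples}]
(a) The polynomial $Z$ factors over the groups, and $\Gamma$ is block diagonal along them. For one group of full support, the covariance is invertible and $Z$ is positive on the product of the real simplices. Compactness gives uniform bounds.

(b) We use the recursion of \citet{weitz2006}; see \citet{barvinok2021} for a closely related zero-free region. Fix $u$ with every $u_i$ within distance $r$ of $[-1,1]$. Consider all Ising models on subsets $S\subseteq[d]$ with couplings $J$ and real fields $h'$ satisfying $|h_j'|+\sum_{l\in S}|J_{jl}|\le B+1$, with weights multiplied by $\prod_{j\in S}(1+u_jz_j)$. We show by induction on $|S|$ that their total weights are nonzero and that all their complex spin means lie within $\eta$ of $[-1,1]$. Here $\eta$ and then $r$ are chosen small in terms of $B$ and $\delta$. The empty set is trivial.

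Let $i\in S$, and let $Y^\pm$ be the total weights on $S\setminus\{i\}$ with fields $h_j'\pm J_{ij}$. Switching these fields one at a time gives
\[
\frac{Y^+}{Y^-}=\prod_{j\in S\setminus\{i\}}\frac{1+t_jm_j}{1-t_jm_j},\qquad t_j=\tanh J_{ij},
\]
where each $m_j$ is a spin mean in a smaller model of the class. Put $H=h_i'+\sum_j\artanh(t_jm_j)$. The total weight on $S$ is a nonzero multiple of $\cosh H+u_i\sinh H$. If this is nonzero, the mean of $z_i$ is
\[
m(H,u_i)=\frac{\sinh H+u_i\cosh H}{\cosh H+u_i\sinh H}.
\]
Within $\eta$ of $[-1,1]$, the derivative of $y\mapsto\artanh(t_jy)$ has modulus at most $(1+O(\eta))\frac12\sinh(2|J_{ij}|)$. So $H$ is within $(1-\delta/2)\eta$ of a real $H_0$ with $|H_0|\le B+1$. At such an $H_0$ and a real $u_i\in[-1,1]$, the denominator is at least $e^{-B-1}$, we have $m\in[-1,1]$, and $\partial m/\partial H=1-m^2\in[0,1]$. By Taylor's theorem, the denominator stays nonzero at $(H,u_i)$, and the distance from $m(H,u_i)$ to $[-1,1]$ is at most $(1-\delta/2)\eta+O_B(r+\eta^2)\le\eta$. This completes the induction.

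(c) The theorem of \citet{lee1952} states that an Ising partition function with $J\ge0$ is nonzero when all fields have positive real part. The factor $1+u_iz_i$ adds $\artanh u_i$ to the field $h_i$, up to a nonzero multiple. We have $|\artanh u_i|<\delta$ when $|u_i|<\tanh\delta$, so $r=\frac12\tanh\delta$ works.

To bound $\kappa_2$ in (b) and (c), let $H_i=h_i+\sum_jJ_{ij}z_j$ and $\zeta_i=z_i-\tanh H_i$. Conditioning on the other spins gives $\E[\zeta_ig]=\E[\cosh^{-2}(H_i)\,\partial_ig]$ for every $g$, where $\partial_ig$ is half the difference between the values at $z_i=1$ and $z_i=-1$. Hence $\Cov(\zeta,z)$ is diagonal with entries at least $\cosh^{-2}(B+1)$. Also $\E\zeta_i^2\le1$ and $|\E\zeta_i\zeta_j|\le|J_{ij}|$ for $i\ne j$, so $\Cov(\zeta)\preceq(B+2)I$. The Cauchy--Schwarz inequality for $\Cov(\theta\cdot\zeta,\theta\cdot z)$ gives $\kappa_2\le(B+2)\cosh^4(B+1)$.

(d) Here $\E\prod_{i\in S}z_i$ is the principal minor of $2N-I$ on $S$, so $Z(u)=\det(I+\operatorname{diag}(u)(2N-I))$. Since $\|2N-I\|_{2\to2}\le1-2\delta$, this is nonzero for $\|u\|_\infty<1+2\delta$. So $r=2\delta$ works. Further, $\Gamma_{ii}=4N_{ii}(1-N_{ii})$ and $\Gamma_{ij}=-4N_{ij}^2$ for $i\ne j$, so
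\[
\Gamma_{ii}-\sum_{j\ne i}|\Gamma_{ij}|=4(N-N^2)_{ii}\ge4\delta(1-\delta).
\]
Diagonal dominance gives $\kappa_1\le1/(4\delta(1-\delta))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:limits}]
For one correlated pair under masking,
\[
Pg=(1-s)^2\E g+s(1-s)\bigl(\E[g\mid z_1]+\E[g\mid z_2]\bigr)+s^2g .
\]
The mean-zero eigenfunctions are $z_1\pm z_2$, with eigenvalues $\lambda_\pm=s(1\pm\frac34(1-s))$, and $z_1z_2-\frac34$, with eigenvalue $s^2<\lambda_-$.

(a) We have $D=sI$. Up to a rotation, $\Phi$ has coordinates $\sqrt{\lambda_\pm}\,(z_1\pm z_2)/\sqrt{2(1\pm\frac34)}$. For $z=(1,-1)$ and $z'=-z$, this gives $\|\Phi(z)-\Phi(z')\|_2^2=(1+3s)\,s\|z-z'\|_2^2$. So $\epsilon^*\ge\sqrt{1+3s}-1\ge s$. Without whitening, and with $\sigma=1$ and $k=3$, the factors $\sqrt{\lambda_\pm}$ become $\lambda_\pm$. The cosine between the two attribute directions then tends to $\frac34$ as $s\to0$.

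(b) The operator is the tensor cube of the one above, and $n=6$. Put $t=1-s\in(0,\frac12]$. Then
\[
\lambda_+^2/s\ge(1-t)(1+\tfrac32t)\ge1-\tfrac14t>\lambda_-/s .
\]
So the top six nontrivial eigenvalues are $\lambda_+$ and $\lambda_+^2$, each three times, and the seventh is strictly smaller. The six eigenfunctions depend only on the three pair sums.

(c) We have $\Gamma=\frac78I+\frac1{16}\mathbf 1\mathbf 1^\top$, so $\kappa_1\le16/7$. Let $b\in\{0,1\}$ be the mixture component. Let $P$ act on functions of $(z,b)$ by the same formula as before. This does not change its nonzero eigenvalues or their eigenfunctions. Let $P'$ be the corresponding operator when the view also reveals $b$. For $\|g\|_{L^2}=1$ and $G=\E[g\mid x,b]$,
\[
0\le\E[g\,(P'-P)g]=\E\Var(G\mid x)\le2\,\E\bigl[(1-\Pr(b\mid x))\,G^2\bigr].
\]
Given $b$, the pairs $(z_i,x_i)$ are i.i.d.\ with a law of full support on a finite set. For such pairs, conditional expectation is a contraction from $L^2$ to $L^{2+\gamma}$, for some $\gamma>0$ independent of $d$ \citep{ahlswede1976}. So $\|G\|_{L^{2+\gamma}}\le\sqrt2$. By Hoeffding's inequality, $\sum_ix_i$ determines $b$ except with probability $e^{-\Omega(d)}$, so $\E[1-\Pr(b\mid x)]\le e^{-\Omega(d)}$. H\"older's inequality now gives $\|P'-P\|_{L^2\to L^2}\le e^{-\Omega(d)}$.

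The operator $P'$ is a direct sum of two product operators. It has $d+2$ eigenvalues that are at least $s$, so $\lambda_j\ge s-e^{-\Omega(d)}$ for $j\le d$. Let $\Pi$ project onto the mean-zero functions supported on $\{b=1\}$. It commutes with $P'$. On its range, the norm of $P'$ is the squared correlation of $z_i$ and $x_i$ under $\mu_1$, which is $3s/(4-s)<s$. From $(\lambda_j-P')\Pi\chi_j=\Pi(P-P')\chi_j$ we get $\Var_{\mu_1}(\chi_j)=2\|\Pi\chi_j\|_{L^2}^2\le e^{-\Omega(d)}$. Sum over $j\le d$ and use Lemma~\ref{l:features}.

(d) Take a decomposition \eqref{e:form} in which $e$ is $\epsilon$-Lipschitz in $\ell_2$. Since $\Phi$ is a conditional expectation of a whitened vector, $\Cov(\Phi)\preceq I$. Since $1+\xi_i\cdot\bar z_i\le q$, we have $D\succeq(\omega s/q)I$. So $\Cov(z+e)\preceq\frac q{\omega s}I$. For independent $z,z'\sim\mu$,
\[
\tr\Cov(e)=\tfrac12\E\|e(z)-e(z')\|_2^2\le\epsilon^2\tr\Gamma\le\epsilon^2n .
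\]
The triangle inequality for standard deviations, along a top eigenvector of $\Gamma$, gives $\sqrt{\lambda_{\max}(\Gamma)}\le\sqrt{q/(\omega s)}+\epsilon\sqrt n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:cw}]
For $\beta<1$, we have $\frac{d-1}2\sinh(2\beta/d)\to\beta$. So Proposition~\ref{p:examples}(b) applies for all large $d$, with constants depending only on $\beta$, and Theorem~\ref{t:main} gives the claim. For $\beta>1$, the average spin converges in law to a uniform element of $\{\pm m_\beta\}$ \citep{ellis1985}. Hence $\liminf_d\lambda_{\max}(\Gamma)/d\ge m_\beta^2$, and Proposition~\ref{p:limits}(d) gives the claim.
\end{proof}

\end{document}
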